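# Frequency mimicking spreads by itself: sharp extension theorems for exchangeable events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts for exchangeable events "mimic frequencies" on a window of counts if, for each $a$ in the window, the probability of a success after $a$ successes in $N$ trials equals $a/N$. Lad and Sanfilippo showed that the window must widen when a new mimicking assertion is added at every larger sample size. We show that for large $N$ it widens, up to exponentially small errors, without any new assertion. It is enough that the events belong to a proportionally larger exchangeable population and that the window is not itself exponentially improbable. We find the widened interval explicitly for every sampling fraction, and prove that no larger interval is forced. We also determine the possible limit distributions of the population proportion, and give an exact criterion for infinite extendibility. Appendices contain the interpolation argument behind the main theorem.

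## 1 Introduction

A forecaster may accept a sample frequency as a predictive probability when it falls in a plausible range, and adjust it otherwise. Lad and Sanfilippo (2019), cited below as LS, formalised this practice through *frequency mimicking distributions*. Their central result is a warning: if the practice is continued to larger samples, coherence pushes it outside the intended range. The present article determines how far it is pushed when nothing is said about larger samples except that they are exchangeable.

**Notation:** Events $E_1,E_2,\dots$ are exchangeable and take the values 0 and 1. We write $S_n=E_1+\dots+E_n$, $q_{j,n}=P(S_n=j)$ and $p_{a,n}=P(E_{n+1}=1\mid S_n=a)$. The symbol $(s)_j$ is a falling factorial. For integers $1\le a_1\le a_2\le N-1$, put
$$A=a_1,\qquad B=N-a_2,\qquad m=a_2-a_1+1 .$$

**Assertion structure:** The assertion $PaN[a_1,a_2]$ says that $q_{a,N}>0$ and $p_{a,N}=a/N$ for $a_1\le a\le a_2$. The assertion $PaN[a_1,a_2,p_L,p_U]$ of LS adds that
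$$0<p_L\le p_{0,N}\le p_{1,N}\le\dots\le p_{N,N}\le p_U<1 .$$
An *extension to $T$ events* is an exchangeable distribution on $T$ events that satisfies the assertion. Its *window probability* is $w=P(a_1\le S_{N+1}\le a_2+1)$.

**Example:** The running example of LS concerns a beekeeper who inspects 100 hives and asserts $Pa100[25,60,.1,.7]$.

Theorem 4 of LS says that one additional mimicking assertion at size $N+1$, made inside the window, forces mimicking on all of $[a_1,a_2+1]$. Their Corollary 1 iterates this. One additional assertion at each of the sizes $N+1,\dots,N+K$ forces mimicking on the frequency interval
$$\Big[\frac{a_1}{N+K},\ \frac{a_2+K}{N+K}\Big]. \tag{1}$$

Our main result, Theorem 2, removes all $K$ additional assertions. Suppose the window tends to $[\theta_1,\theta_2]$ and $N/T\to\rho\in(0,1)$. Then every extension to $T$ events mimics frequencies within $e^{-cN}/w$ on compact subsets of an explicit interval $J_\rho\supsetneq[\theta_1,\theta_2]$. It does so simultaneously at all sample sizes between $\varepsilon T$ and $(1-\varepsilon)T$. Outside $J_\rho$ the distribution is free. For central windows and large sampling fractions, $J_\rho$ has exactly the limiting endpoints of (1).

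Section 2 reviews the algebra we need. Sections 3 and 4 define and illustrate $J_\rho$. Section 5 presents the main theorem, together with exact results for fixed $N$.

The algebra of finite predictive assertions comes from Lad, Deely and Piesse (1995). Linear posterior means were studied by Diaconis and Ylvisaker (1979). For a binomial sample of fixed size, linearity constrains only finitely many moments of the prior. Liggett, Steif and Tóth (2007) treat finite extendibility as a discrete moment problem, which is also our viewpoint.

Our main tool is the constrained equilibrium measure of Rakhmanov (1996) and Dragnev and Saff (1997). The density in Appendix 1 is of the kind computed for Hahn polynomials by Baik et al. (2003), and in one case it is Rakhmanov's own. We verify its properties directly. The extremal use of Gauss quadrature in Section 5.4 follows the classical Markov–Krein method (Karlin and Studden 1966).

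## 2 Technical preliminaries

### 2.1 Inversion and reduction

Every vector of forecasts $p_{0,n},\dots,p_{n,n}$ in $(0,1)$ determines an exchangeable distribution through
$$q_{a+1,n+1}=\frac{n+1-a}{a+1}\,\frac{p_{a,n}}{1-p_{a,n}}\,q_{a,n+1}. \tag{2}$$
For $n\le T$, the distribution of $S_n$ is a hypergeometric mixture:
$$q_{j,n}=\sum_{s=0}^T h_{j,n}(s)\,q_{s,T},\qquad h_{j,n}(s)=\binom nj\frac{(s)_j\,(T-s)_{n-j}}{(T)_n}. \tag{3}$$
For integers $0\le s\le T$, Hoeffding's (1963) inequality gives
$$h_{j,n}(s)\le\exp\{-2n(j/n-s/T)^2\}. \tag{4}$$

We also use the following *reduction property*. If the forecasts at size $n$ lie in a closed subinterval of $(0,1)$ and their successive differences $D_a$ are at least $d\ge0$, then the same holds at every smaller size. Indeed,
$$p_{a,n-1}=(1-p_{a,n-1})p_{a,n}+p_{a,n-1}p_{a+1,n}.$$
Hence the differences at size $n-1$ are nonnegative and satisfy
$$D'_a=(1-p_{a,n-1})D_a+p_{a+1,n-1}D_{a+1}\ge d(1+D'_a)\ge d.$$

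### 2.2 Mimicking and Haldane's improper prior

The improper prior $d\theta/[\theta(1-\theta)]$ gives the weights
$$\eta_{j,n}=\binom nj\int_0^1\theta^{j-1}(1-\theta)^{n-j-1}d\theta=\frac{n}{j(n-j)},\qquad 0<j<n .$$
Set $\eta_{0,n}=\eta_{n,n}=0$. The integral shows that (3) holds for $0<j<n$ with $\eta$ in place of $q$.

Define the *discrepancy* $d_n(b)=n\,q_{b,n}(p_{b,n}-b/n)$, read as zero if $q_{b,n}=0$. It equals
$$(n-b)P(S_n=b,E_{n+1}=1)-b\,P(S_n=b,E_{n+1}=0).$$
Exchangeability therefore gives
$$d_n(b)=\frac{q_{b+1,n+1}}{\eta_{b+1,n+1}}-\frac{q_{b,n+1}}{\eta_{b,n+1}},\qquad 0<b<n. \tag{5}$$
Thus $PaN[a_1,a_2]$ says exactly that, for some $\gamma>0$,
$$q_{j,N+1}=\gamma\,\eta_{j,N+1},\qquad a_1\le j\le a_2+1. \tag{6}$$

Let $\mathcal P$ be the space of polynomials $(s)_A(T-s)_B\,Q(s)$ with $\deg Q\le m$. The $m+1$ polynomials $h_{j,N+1}$, $a_1\le j\le a_2+1$, lie in $\mathcal P$. They form a basis, since $h_{j,N+1}$ vanishes at $0,\dots,j-1$ but not at $j$. So (6) is equivalent to
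$$\sum_{s=0}^T(q_{s,T}-\gamma\eta_{s,T})f(s)=0\qquad\text{for all } f\in\mathcal P. \tag{7}$$

## 3 The forced interval

**Definition 1.** Let $0<\theta_1<\theta_2<1$ and $0<\rho<1$. Put $\alpha_0=\rho\theta_1$ and $\beta_0=\rho(1-\theta_2)$. Let
$$\alpha=\max(\alpha_0,t),\qquad \beta=\max(\beta_0,t),\qquad \kappa=\tfrac14\{\rho^2-(\alpha+\beta)^2\},$$
where $t\ge0$ is the least number for which
$$\kappa\le\min(\alpha,\beta)\,(1-\alpha-\beta). \tag{8}$$
Let $l<r$ be the roots of
$$\Delta(z)=(\alpha+\kappa)^2(1-z)+(\beta+\kappa)^2z-\rho^2z(1-z).$$
The *forced interval* is $J_\rho=(\lambda_1,\lambda_2)$, where
$$\lambda_1=\begin{cases}l,&\alpha=\alpha_0,\\ \alpha_0,&\alpha>\alpha_0,\end{cases}\qquad\qquad
\lambda_2=\begin{cases}r,&\beta=\beta_0,\\ 1-\beta_0,&\beta>\beta_0.\end{cases}$$
For $\rho=0$, put
$$J_0=(\lambda_1,\lambda_2)=\Big\{z\in(0,1):\ \frac{\theta_1^2}{z}+\frac{(1-\theta_2)^2}{1-z}<1\Big\}.$$

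Inequality (8) is strict when $\alpha+\beta$ reaches $\rho$. Hence $t$ exists, $\alpha+\beta<\rho$ and $\kappa>0$. Appendix 1 shows that the roots are real and that
$$\rho\theta_1\le\lambda_1<\theta_1<\theta_2<\lambda_2\le1-\rho(1-\theta_2). \tag{9}$$
For small $\rho$ we have $\kappa=O(\rho^2)$ and $t=0$. Dividing $\Delta$ by $\rho^2$ then shows that the endpoints of $J_\rho$ tend to those of $J_0$ as $\rho\to0$.

## 4 Numerical examples

The beekeeper's window $[.25,.60]$ gives the following intervals, to three decimals.

| Sampling fraction $\rho$ | $J_\rho$, with no further assertions | Limit of (1), with $K$ further assertions |
|---|---|---|
| .9 | (.225, .637) | [.225, .640] |
| .5 | (.140, .741) | [.125, .800] |
| .1 | (.086, .812) | [.025, .960] |
| 0 | (.076, .827) | [0, 1] |

The two intervals can have the same endpoints. Suppose that $\vartheta=\max(\theta_1,1-\theta_2)<1/2$ and $\rho>4\vartheta/(1+4\vartheta^2)$. For $\alpha\le\beta\le1/2$ we have
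$$(\alpha+\beta)^2+4\alpha(1-\alpha-\beta)\le4\beta(1-\beta),$$
and symmetrically. Hence (8) fails for all $t\le\rho\vartheta$, and
$$J_\rho=\big(\rho\theta_1,\ 1-\rho(1-\theta_2)\big).$$
For the window $[.1,.9]$ this holds whenever $\rho>5/13$.

## 5 Extendibility and its consequences

### 5.1 An exact alternative: widening or oscillation

**Theorem 1.** *Let $K\ge1$ and $M=N+K$. In every extension of $PaN[a_1,a_2]$ to $M+1$ events, either $p_{b,M}=b/M$ for all $b\in[a_1,a_2+K]$, or $d_M(b)$ changes sign at least $m$ times on that range, zeros being skipped. Conversely, every sign pattern of either kind occurs in an extension with all probabilities positive.*

**Comments:** The range has $K+m$ points, so mimicking at any $K$ of them forces mimicking at all of them. The case $K=1$ is the implication in Theorem 4 of LS. If $m\ge2$, no new equality is needed at all. Forecasts at size $M$ that merely adjust frequencies toward some interval give at most one sign change, and so must mimic on the whole of (1).

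*Proof.* Note that $d_n(b)=\mathbb E\big[1_{\{S_n=b\}}\sum_{i\le n}(E_{n+1}-E_i)\big]$, and consider
$$\mathbb E\Big[1_{\{S_N=a\}}\sum_{i\le M}(E_{M+1}-E_i)\Big].$$
By exchangeability the terms with $i>N$ vanish, and the others sum to $d_N(a)$. Conditioning on $(S_M,E_{M+1})$ gives instead $\sum_b h_{a,N}(b)d_M(b)$, with $h$ formed for a population of size $M$. As in Section 2.2, $d_N$ therefore vanishes on $[a_1,a_2]$ if and only if
$$\sum_{b=a_1}^{a_2+K}(b)_A(M-b)_B\,d_M(b)\,Q(b)=0\qquad\text{whenever }\deg Q<m. \tag{10}$$

Suppose $d_M$ is nonzero on this range and has fewer than $m$ sign changes. Some $Q$ of degree less than $m$ then shares its sign wherever it is nonzero, which contradicts (10). If $d_M$ vanishes on the range, then by (5) the ratio $q_{s,M+1}/\eta_{s,M+1}$ is constant on $[A,M+1-B]$. The constant is positive by (3) and (6), so the forecasts are defined and mimic frequencies.

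For the converse, take a pattern with at least $m$ sign changes, and choose $m+1$ points at which it alternates. The $m$th divided difference on these points supplies a solution of (10) that is supported there and alternates strictly. Assign values of the required signs to all other points, and solve (10) for values at the chosen points. Adding a large multiple of the alternating solution gives a solution $d$ with the required pattern. For the zero pattern take $d=0$.

For small $\epsilon>0$, give weight $\eta_{s,M+1}\{1+\epsilon\sum_{b=a_1}^{s-1}d(b)\}$ to each $s\in[A,M+1-B]$. Give any positive weights to the other counts, and normalise. By (5) and (10), this is the required extension. ∎

Exact widening has a finite lifetime if the original bounds $p_L,p_U$ are retained. With $M=N+K$, put
$$\ell_K(A)=\frac{\sum_{s=0}^{K+1}s\,v_s}{(K+1)\sum_{s=0}^{K+1}v_s},\qquad v_s=\binom{K+1}{s}\prod_{i=0}^{s-1}\frac{\max(i,A)}{M-\max(i,A)} .$$

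**Proposition 1.** *$PaN[a_1,a_2,p_L,p_U]$ has an extension whose forecasts at size $M$ lie in $(0,1)$, are nondecreasing, and mimic on $[a_1,a_2+K]$, if and only if $p_L\le\ell_K(A)$ and $1-p_U\le\ell_K(B)$. This fails for all large $K$.*

**Comments:** The coherence for every $K$ stated in Corollary 1 of LS thus requires giving up the bounds at size $N$, if forecasts are to stay nondecreasing. When $K\le B$ the weights are binomial and $\ell_K(B)=B/M$. For the beekeeper, $40/133>.3>40/134$ and $\ell_{33}(25)\ge25/133>.1$. So the assertions survive exactly 33 steps.

*Proof.* Given $S_N=0$, the number $s$ of successes among the remaining $K+1$ events has probabilities proportional to
$$\binom{K+1}{s}\prod_{i<s}\frac{p_{i,M}}{1-p_{i,M}}.$$
Its mean is $(K+1)p_{0,N}$. Raising any $p_{i,M}$ raises this distribution in likelihood ratio order. Since $p_{i,M}\le\max(i,A)/M$ for $i\le K$, we get $p_{0,N}\le\ell_K(A)$. By symmetry, $1-p_{N,N}\le\ell_K(B)$.

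Both bounds are attained by keeping the forecasts at size $M$ constant below $a_1$ and above $a_2+K$, at their values there. By (10) and the reduction property, the forecasts at size $N$ then mimic on $[a_1,a_2]$ and are nondecreasing.

For this distribution, (5) gives $q_{s,M+1}\le\gamma\eta_{s,M+1}$ for $1\le s\le K+1$, with equality when $s\ge A$. By (3), $q_{1,N+1}\le\gamma\eta_{1,N+1}$. The terms $A\le s\le K/2$ in (3) give $q_{0,N}\ge c\gamma\log K$ for large $K$, with $c>0$ independent of $K$. Hence $\ell_K(A)\to0$. ∎

### 5.2 Widening without further assertions

In this subsection and the next,
$$N\to\infty,\qquad a_1/N\to\theta_1,\qquad a_2/N\to\theta_2,\qquad N/T\to\rho\in(0,1),$$
with $0<\theta_1<\theta_2<1$. By (6), $w/\gamma$ tends to $\int_{\theta_1}^{\theta_2}d\theta/[\theta(1-\theta)]$. In particular, $\gamma$ is bounded.

**Theorem 2 (main theorem).**

*(a) For each compact $I\subset J_\rho$ and each $\varepsilon>0$ there is $c>0$ with the following property. For all large $N$, every extension of $PaN[a_1,a_2]$ to $T$ events satisfies*
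$$|q_{j,n}-\gamma\eta_{j,n}|\le e^{-cN},\qquad \Big|p_{j,n}-\frac jn\Big|\le\frac{e^{-cN}}{w},$$
*whenever $\varepsilon T\le n\le(1-\varepsilon)T$ and $j/n\in I$. The second inequality applies whenever $p_{j,n}$ is defined.*

*(b) Fix $0<\delta<\min(\lambda_1,1-\lambda_2)$, and let $\Omega$ be the set of $s\in\{0,\dots,T\}$ with $\operatorname{dist}(s/T,J_\rho)\ge\delta$. There is $c>0$ with the following property for all large $N$. Any weights $v_s\ge0$ on $\Omega$ with sum at most $e^{cN}$ can be completed by weights satisfying*
$$|v_s/\eta_{s,T}-1|\le e^{-cN},\qquad s\notin\Omega,$$
*so that $q_{s,T}=\gamma v_s$ satisfies (6) exactly, with $\gamma=1/\sum_s v_s$.*

**Comments:** No monotonicity is assumed, and no assertion is made at any size other than $N$. Part (b) shows that the interval cannot be enlarged. Corollary 1 below shows this even for nondecreasing forecasts.

Some error term is unavoidable, by the converse in Theorem 1. Some dependence on $w$ is also unavoidable. Adding enormous weight at $S_T=a_1-1$ preserves $PaN[a_1,a_2]$ but drives $p_{a_1-1,N}$ to zero.

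**Proof structure:** By (7), the assertion fixes the expectation of every polynomial in $\mathcal P$, up to the factor $\gamma$. We choose $m+1$ interpolation nodes according to the density in Appendix 1. A contour integral shows that $h_{j,n}$ is exponentially close to $\mathcal P$ when $j/n\in I$, which gives (a). The Lagrange polynomials of the same nodes are exponentially small on $\Omega$, which gives (b). The complete proof is in Appendix 2.

**Corollary 1.** *Fix $p_L,p_U\in(0,1)$. If $p_L<\lambda_1$ and $p_U>\lambda_2$, then for large $N$ the assertion $PaN[a_1,a_2,p_L,p_U]$ has an extension to $T$ events with $w\ge c/\log N$. If $p_L>\lambda_1$ or $p_U<\lambda_2$, then for large $N$ every extension has $w\le e^{-cN}$. Here $c>0$ does not depend on $N$.*

*Proof.* If $p_L>\lambda_1$, apply Theorem 2(a) with $n=N$ and $j/N$ tending to a point of $J_\rho$ below $p_L$. The case $p_U<\lambda_2$ is symmetric.

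For the first statement, let $\varphi$ be continuous, equal to the identity on $[\lambda_1-\delta,\lambda_2+\delta]$, and of slope $\delta$ elsewhere. Take $\delta$ so small that $\varphi(0)>p_L$ and $\varphi(1)<p_U$. Use the forecasts $p_{b,T-1}=\varphi(b/(T-1))$.

By (2) and (5), the corresponding weights can be scaled to equal $\eta_{s,T}$ when $s/T$ is within $\delta/2$ of $J_\rho$. They are then at most $\eta_{s,T}$ for all $0<s<T$, and are $O(1/T)$ at $0$ and $T$. Their sum is $O(\log T)$. By the reduction property, the forecasts at size $N$ lie in $[\varphi(0),\varphi(1)]$ and increase in steps of at least $\delta/T$.

Now apply Theorem 2(b) with $\delta/2$, keeping these weights on $\Omega$. This makes (6) exact and changes each weight by a factor $1+O(e^{-cN})$. Each forecast changes by $O(e^{-cN})$, so monotonicity and the bounds survive. Finally, $1/\gamma=O(\log T)$. ∎

### 5.3 The possible limits for the proportion

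**Corollary 2.** *A probability measure $\Pi$ on $[0,1]$ is the weak limit of the distributions of $S_T/T$ along some sequence of extensions of $PaN[a_1,a_2]$ if and only if its restriction to $J_\rho$ is $\gamma_\infty\,d\theta/[\theta(1-\theta)]$ for some $\gamma_\infty\ge0$. The same holds for $S_{N+1}/(N+1)$.*

**Comments:** Theorem 6 of LS identifies the limit for their Linear and Strict completions as the Incomplete Beta$(\theta_1,\theta_2,0,0)$ distribution. By (9), that distribution is not of the form above. For large $N$, those completions therefore cannot be extended by any fixed positive proportion of further events.

*Proof.* The two proportions differ by $O(1/N)$ in mean square, so they have the same limits. Necessity follows from Theorem 2(a) with $n=N+1$, along a subsequence on which $\gamma$ converges.

For sufficiency, let the weights in Theorem 2(b) approximate any finite measure supported at distance greater than $\delta$ from $J_\rho$. The resulting limit is the normalised sum of that measure and Haldane's measure on the $\delta$-neighbourhood of $J_\rho$. As the measure varies and $\delta\to0$, these limits approximate every $\Pi$ of the stated form. A diagonal argument finishes the proof. ∎

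### 5.4 Infinite extension

By de Finetti's theorem, an infinite extension has a prior $\mu$ on $[0,1]$. Put
$$u_j=\int\theta^j(1-\theta)^{N+1-j}d\mu,\qquad\text{so that}\qquad p_{a,N}=\frac{u_{a+1}}{u_a+u_{a+1}}.$$
These forecasts are nondecreasing, by the Cauchy–Schwarz inequality. Condition (6) says that $\theta^A(1-\theta)^B d\mu$ and $\gamma\theta^{A-1}(1-\theta)^{B-1}d\theta$ have the same moments of orders $0,\dots,m$.

Let $k=\lfloor m/2\rfloor+1$. Call $\mu$ a *quadrature prior* if it satisfies (6) and consists of $k$ atoms in $(0,1)$. Let $P_k$ be the Jacobi polynomial of degree $k$ for the weight $\theta^{A-1}(1-\theta)^{B-1}$. Gauss quadrature (Szegő 1975, Chapter III) describes these priors.

- For odd $m$ there is exactly one. Its atoms are the zeros $\xi_i$ of $P_k$. Its masses are proportional to $\omega_i\xi_i^{-A}(1-\xi_i)^{-B}$, where the $\omega_i$ are the Gauss weights.
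- For even $m$ they form a one-parameter family, with atoms at the zeros of polynomials $P_k+\tau P_{k-1}$.

**Theorem 3.** *For every infinite extension of $PaN[a_1,a_2]$ there is a quadrature prior whose forecasts $p'$ satisfy*
$$p'_{a,N}\ge p_{a,N}\quad\text{for all }a<a_1,\qquad p'_{a,N}\le p_{a,N}\quad\text{for all }a>a_2 .$$
*Hence $PaN[a_1,a_2,p_L,p_U]$ is infinitely extendible if and only if some quadrature prior has $p'_{0,N}\ge p_L$ and $p'_{N,N}\le p_U$.*

*Proof.* Deleting atoms of $\mu$ at 0 and 1 can only raise $p_{0,N}$ and lower $p_{N,N}$, and it leaves the other forecasts unchanged. So assume there are none. Let $\nu$ be the image of $\theta^A(1-\theta)^{B+m}d\mu$ under $x=\theta/(1-\theta)$. Then
$$u_{A+i}=\int x^i\,d\nu,\qquad -A\le i\le m+B.$$

Since $2k-2\le m$, the moment condition gives a positive integral to the square of every nonzero polynomial in $\theta$ of degree less than $k$. Thus $\nu$ has at least $k$ support points. Also $2k-1\le m+B$. Hence $\nu$ has a Gauss rule $\nu'$, with nodes $0<x_1<\dots<x_k$, which is exact through degree $2k-1\ge m$. Transforming $\nu'$ back and normalising gives a quadrature prior.

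Put $u'_{A+i}=\int x^i d\nu'$ and $e_i=u_{A+i}-u'_{A+i}$. Hermite interpolation at the doubled nodes gives
$$e_i=\int\prod_{j=1}^k(x-x_j)^2\,G_i(x)\,d\nu(x),$$
where $G_i(x)$ is the divided difference of the $i$th power at $(y_0,\dots,y_{2k})=(x_1,x_1,\dots,x_k,x_k,x)$.

Let $\mathsf c_n$ be the complete homogeneous symmetric polynomial of degree $n$, with $\mathsf c_n=0$ for $n<0$. Then
$$G_i=\mathsf c_{i-2k}(y_0,\dots,y_{2k})\quad(i\ge0),\qquad G_i=\frac{\mathsf c_{-i-1}(1/y_0,\dots,1/y_{2k})}{y_0\cdots y_{2k}}\quad(i<0).$$
At positive arguments, $\mathsf c_{n+1}$ is at least $\mathsf c_n$ times any one argument. Together with $e_0=0$, this gives
$$e_i\ge0,\qquad e_{i+1}\ge x_ke_i\quad(i\ge0),\qquad e_{i+1}\le x_1e_i\quad(i<0). \tag{11}$$
On the other hand, $x_1\le u'_{a+1}/u'_a\le x_k$. It follows that $u_{a+1}/u_a\ge u'_{a+1}/u'_a$ for $a>a_2$, and that the reverse inequality holds for $a<a_1$. ∎

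**Corollary 3.** *Let $a_1/N\to\theta_1$ and $a_2/N\to\theta_2$, with $0<\theta_1<\theta_2<1$, and write $J_0=(\lambda_1,\lambda_2)$.*

*(a) For infinite extensions, Theorem 2(a) holds with $I\subset J_0$ and $\varepsilon N\le n\le N/\varepsilon$.*

*(b) For fixed $p_L,p_U$ and large $N$, the assertion $PaN[a_1,a_2,p_L,p_U]$ is infinitely extendible if $p_L<\lambda_1$ and $p_U>\lambda_2$. It is not infinitely extendible if $p_L>\lambda_1$ or $p_U<\lambda_2$.*

*Proof.* For (a), apply Theorem 2 to the first $\lceil N/\rho\rceil$ events, with $\rho<\varepsilon/2$ so small that $I\subset J_\rho$.

For (b) we may assume that $m$ is odd. Otherwise enlarge the window by one count for the first claim, and shrink it by one for the second. Consider the unique quadrature prior. Moak, Saff and Varga (1979) proved that the extreme zeros of $P_k$ tend to the endpoints of $J_0$ when $k\to\infty$ and
$$\frac{A}{2k+A+B}\to\theta_1,\qquad \frac{B}{2k+A+B}\to1-\theta_2.$$
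Here $2k+A+B=N+2$. All forecasts lie between the extreme atoms, which proves the first claim.

The inequality $e_i\ge0$ in (11) also holds for the measure $\gamma\,d\theta/[\theta(1-\theta)]$ when $0<A+i\le N$, since the integrals are then finite. Thus the quadrature prior has $q_{j,N+1}\le\gamma\eta_{j,N+1}$ for $0<j\le N$. Under this prior, $S_{N+1}/(N+1)$ lies in a fixed compact subset of $(0,1)$ with probability tending to one. Hence $\gamma$ and $w$ stay away from zero.

Part (a) and monotonicity now give $\limsup p'_{0,N}\le\lambda_1$ and $\liminf p'_{N,N}\ge\lambda_2$. Theorem 3 gives the second claim. ∎

## 6 Concluding comments

LS traced the widening of a mimicking window to repeated assertions at larger sample sizes. For large samples, exchangeability in a larger population already forces it, on precisely the interval $J_\rho$. This widening stays away from 0 and 1 however large the population is. Mimicking at a single sample size is therefore compatible with unlimited sampling under a proper prior, provided the forecast bounds enclose the closure of $J_0$.

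Two cases remain unsettled. The asymptotic criteria omit the boundary values $p_L=\lambda_1$ and $p_U=\lambda_2$. For finite populations with tighter bounds than these, Corollary 1 does not decide whether extensions with exponentially small window probability exist.

## References

Baik J, Kriecherbauer T, McLaughlin KT-R, Miller PD (2003) Uniform asymptotics for polynomials orthogonal with respect to a general class of discrete weights and universality results for associated ensembles. arXiv:math/0310278

Diaconis P, Ylvisaker D (1979) Conjugate priors for exponential families. Annals of Statistics 7:269–281

Dragnev PD, Saff EB (1997) Constrained energy problems with applications to orthogonal polynomials of a discrete variable. Journal d'Analyse Mathématique 72:223–259

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58:13–30

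Karlin S, Studden WJ (1966) Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York

Lad F, Deely J, Piesse A (1995) Coherency conditions for finite exchangeable inference. Journal of the Italian Statistical Society 4:195–213

Lad F, Sanfilippo G (2019) Predictive distributions that mimic frequencies over a restricted subdomain (expanded preprint version). arXiv:1909.02499

Liggett TM, Steif JE, Tóth B (2007) Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem. Annals of Probability 35:867–914

Moak DS, Saff EB, Varga RS (1979) On the zeros of Jacobi polynomials $P_n^{(\alpha_n,\beta_n)}(x)$. Transactions of the American Mathematical Society 249:159–162

Rakhmanov EA (1996) Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. Sbornik: Mathematics 187:1213–1228

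Szegő G (1975) Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence

## Appendix 1. The density of the interpolation nodes

We use the notation of Definition 1. Put
$$R(z)=z(z-1+\beta)+(z-\alpha)(z-1)+\kappa,\qquad U(z)=z(z-\alpha)(z-1+\beta)(z-1).$$
Then $R^2-4U=\Delta$. Indeed, both sides are quadratics with leading coefficient $\rho^2$, and they agree at 0 and 1.

We have $R(0)>0$ and $R(1)>0$. By (8),
$$R(\alpha)=\kappa-\alpha(1-\alpha-\beta)\le0,\qquad R(1-\beta)=\kappa-\beta(1-\alpha-\beta)\le0.$$
So $R<0$ on $(\alpha,1-\beta)$, by strict convexity.

**Location of the roots.** Put $D=\rho-\alpha-\beta>0$, so that $\kappa=D(D+2\alpha+2\beta)/4$. Expansion gives
$$\rho\,\Delta(\alpha/\rho)=\rho\kappa^2-\tfrac12\alpha D(D+2\beta)(2-\rho-\alpha-\beta).$$
This is negative, because (8) implies
$$\kappa^2\le\tfrac14\min(\alpha,\beta)(1-\alpha-\beta)D(D+2\alpha+2\beta)\le\tfrac14\alpha D(D+4\beta)(1-\alpha-\beta).$$
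By symmetry, $\Delta(1-\beta/\rho)<0$. Since $\Delta=R^2\ge0$ at $\alpha$ and at $1-\beta$, we obtain
$$\alpha\le l<\alpha/\rho<1-\beta/\rho<r\le1-\beta.$$
This proves (9).

Moreover, $l=\alpha$ exactly when $R(\alpha)=0$. This happens whenever $\alpha>\alpha_0$, for then (8) is an equality and $\alpha=t=\min(\alpha,\beta)$. The corresponding statements hold at $r$.

Define
$$\sigma(x)=\begin{cases}1,&x\in[0,\alpha]\cup[1-\beta,1],\\[2pt] \dfrac2\pi\arctan\dfrac{\sqrt{-\Delta(x)}}{|R(x)|},&l<x<r,\\[6pt] 0,&\text{otherwise},\end{cases}$$
and let $V(z)=\int\log|z-x|\,\sigma(x)\,dx$. The function $V$ is continuous on $\mathbb C$.

**Lemma 1.** *The density $\sigma$ has total mass $\rho$ and is bounded away from zero on compact subsets of $J_\rho$. There is a constant $C$ such that*

- *$V=C$ on $[l,r]$;*
- *$V<C$ on $[\alpha,l)\cup(r,1-\beta]$;*
- *$V\ge C$ on the closure of $J_\rho$.*

*Proof.* On the upper half-plane take the branch $\sqrt\Delta\sim\rho z$, and put
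$$H=\frac{R+\sqrt\Delta}{R-\sqrt\Delta}.$$
The numerator and denominator have product $4U$, so $H$ has no zeros or poles there. Choose the logarithm with $\log H=\rho/z+O(z^{-2})$ at infinity. The boundary values of $\sqrt\Delta$ are positive to the right of $r$, equal to $i\sqrt{-\Delta}$ on $(l,r)$, and negative to the left of $l$.

Follow $\arg H$ along the real axis from right to left.

1. It is zero on $(1,\infty)$, and becomes $-\pi$ at the simple pole $z=1$.
2. If $r<1-\beta$, it returns to zero at the simple zero $z=1-\beta$. If $r=1-\beta$, then $R/\sqrt\Delta\to0$ and $H\to-1$ there, so there is no jump.
3. On $(l,r)$ it equals $-2\arctan(\sqrt{-\Delta}/|R|)$.
4. If $\alpha<l$, it is zero on $(\alpha,l)$ and becomes $-\pi$ at the simple pole $z=\alpha$. If $\alpha=l$, it reaches $-\pi$ continuously.
5. It returns to zero at the simple zero $z=0$.

Thus $\operatorname{Im}\log H$ is bounded and has boundary values $-\pi\sigma$, except at finitely many points. The same is true of the imaginary part of $\int\sigma(x)\,dx/(z-x)$. Both analytic functions vanish at infinity, so uniqueness for bounded harmonic functions gives
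$$\log H(z)=\int\frac{\sigma(x)\,dx}{z-x}.$$
Hence $\sigma$ has mass $\rho$, and $V'=\log|H|$ on the real line apart from finitely many points.

On $(l,r)$ we have $|H|=1$, so $V$ equals a constant $C$. Elsewhere $V'$ has the sign of $R\sqrt\Delta$. On $(\alpha,l)$ this sign is positive, so $V<C$ on $[\alpha,l)$. If $l=\alpha$, then $R>0$ on $[0,\alpha)$, so $V$ decreases to $C$ there. In that case also $\sigma(x)\to1$ as $x\downarrow l$. The right side is symmetric.

The interval $J_\rho$ extends to the left of $l$ only if $l=\alpha$, and to the right of $r$ only if $r=1-\beta$. All the claims follow. ∎

## Appendix 2. Proof of Theorem 2

### The nodes

Start with the integers $s\in[0,T-1]$ for which
$$\Big\lfloor T\int_0^{(s+1)/T}\sigma\Big\rfloor>\Big\lfloor T\int_0^{s/T}\sigma\Big\rfloor .$$
Since $0\le\sigma\le1$, placing mass $1/T$ at each such $s/T$ gives measures that converge weakly to $\sigma$. Make the following changes, which involve $o(T)$ points.

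- Add all integers in $[0,A-1]\cup[T-B+1,T]$.
- If $\alpha<l$, delete the points in $[A,lT)$. In this case $A/T\to\alpha_0=\alpha$. Likewise, if $r<1-\beta$, delete the points in $(rT,T-B]$.
- Add or delete points with $s/T$ in a fixed closed subinterval of $(l,r)$ until there are exactly $N+2$. This is possible because $0<\sigma<1$ there.

Call the resulting set $Z$, and put $X=Z\cap[A,T-B]$. Then $|X|=m+1$. Each $x\in X$ has $x/T$ within $o(1)$ of $J_\rho$. Each $s\in\{0,\dots,T\}\setminus Z$ has $s/T$ within $o(1)$ of $[\alpha,1-\beta]$. By Lemma 1, uniformly,
$$V(x/T)\ge C-o(1)\quad(x\in X),\qquad V(s/T)\le C+o(1)\quad(s\notin Z). \tag{12}$$

Put
$$F(\zeta)=\prod_{z\in Z}(\zeta-z),\qquad L_x(\zeta)=\frac{F(\zeta)}{(\zeta-x)F'(x)}\quad(x\in X).$$
The polynomials $L_x$ belong to $\mathcal P$, and every $f\in\mathcal P$ equals $\sum_{x\in X}f(x)L_x$.

Suppose $|\zeta|\le2T$, and $\zeta$ is either an integer or at distance at least $1/2$ from all integers. Uniformly in such $\zeta$,
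$$\frac1T\sum_{z\in Z,\ z\ne\zeta}\log\frac{|\zeta-z|}{T}=V(\zeta/T)+o(1). \tag{13}$$
To see this, replace $\log|\cdot|$ by $\log\max(|\cdot|,\epsilon)$. Weak convergence and equicontinuity give uniform convergence for this kernel. The replacement changes each side by $O(\epsilon\log(1/\epsilon))+o(1)$, because the nodes are distinct integers and $\sigma\le1$. Now let $\epsilon\to0$.

### Part (a)

Choose $\tau>0$ so that $3\tau\le\varepsilon\min(\lambda_1,1-\lambda_2)$ and the closed $2\tau$-neighbourhood $I'$ of $I$ lies in $J_\rho$. Write $h=h_{j,n}$ and $x_0=j/n$. All estimates below are uniform in $j$ and $n$.

Let $\Gamma$ be the positively oriented rectangle whose vertical sides pass through the half-integers nearest to $(x_0\pm\tau)T$, and whose horizontal sides have heights $\pm yT$. The constant $0<y\le\tau/2$ is chosen below. For large $T$, all points of $Z$ inside $\Gamma$ belong to $X$. Put
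$$f=\sum_{x\in X\text{ inside }\Gamma}h(x)L_x\ \in\ \mathcal P .$$
For integers $s\in[0,T]$, the residue theorem gives Hermite's formula
$$h(s)\,1_{\{s\text{ inside }\Gamma\}}-f(s)=\frac1{2\pi i}\oint_\Gamma\frac{F(s)\,h(\zeta)}{F(\zeta)(\zeta-s)}\,d\zeta. \tag{14}$$
Both sides vanish if $s\in Z$, so suppose $s\notin Z$.

*The factor $F(s)/F(\zeta)$.* For real $x$ and $v$,
$$V(x+iv)-V(x)=\frac12\int\log\Big(1+\frac{v^2}{(x-\xi)^2}\Big)\sigma(\xi)\,d\xi\ \ge0.$$
Hence $V(\zeta/T)\ge C$ on $\Gamma$. On the horizontal sides, restricting the integral to $|\xi-x|\le y$ gives $V(\zeta/T)\ge C+c_0y$, where $c_0=(\log2)\inf_{I'}\sigma>0$. By (12) and (13),
$$\Big|\frac{F(s)}{F(\zeta)}\Big|\le\begin{cases}e^{o(T)}&\text{on the vertical sides},\\ e^{-c_0yT+o(T)}&\text{on the horizontal sides}.\end{cases}$$

*The factor $h(\zeta)$.* The zeros of $h$ are $0,\dots,j-1$ and $T-n+j+1,\dots,T$. Their distance from $x_0T$ is at least
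$$(T-n)\min(x_0,1-x_0)\ge3\tau T.$$
So they are at distance at least $\tau T$ from every real $u$ with $|u-x_0T|\le2\tau T$. For such $u$ and for $|v|\le yT$, factorisation of $h$ gives
$$|h(u+iv)|\le h(u)\exp\{Ty^2/(2\tau^2)\},\qquad |h'(u)/h(u)|\le1/\tau.$$
Comparing $u$ with a nearest integer and using (4), we get $h(u)=O(1)$ throughout this range. At the vertical sides we get $h(u)=O(e^{-2\varepsilon\tau^2T})$.

*The approximation.* Choose $y$ so small that
$$y^2/(2\tau^2)\le\tfrac12\min(c_0y,\ 2\varepsilon\tau^2).$$
The contour has length $O(T)$, and $|\zeta-s|\ge1/2$ on it. So the right side of (14) is exponentially small. For $s$ outside $\Gamma$, $h(s)$ is itself exponentially small by (4). Thus, for some $c_1>0$ and all large $T$,
$$\max_{s\in\{0,\dots,T\}}|h(s)-f(s)|\le e^{-c_1T}.$$

Since $\gamma$ is bounded, $\sum_s|q_{s,T}-\gamma\eta_{s,T}|=O(\log T)$. Equations (3) and (7) now give
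$$q_{j,n}-\gamma\eta_{j,n}=\sum_s(q_{s,T}-\gamma\eta_{s,T})\{h(s)-f(s)\}=O(e^{-c_1T}\log T).$$
This is the first inequality in (a).

Apply it also at size $n+1$, with a slightly larger $I$ and a smaller $\varepsilon$. Then (5) gives
$$q_{j,n}\,|p_{j,n}-j/n|\le2e^{-cN}.$$
If $\gamma\eta_{j,n}\ge2e^{-cN}$, then $q_{j,n}\ge\gamma\eta_{j,n}/2\ge2\gamma/n$, and so $|p_{j,n}-j/n|\le ne^{-cN}/\gamma$. Otherwise this last bound exceeds 1 and holds trivially. Since $w/\gamma$ is bounded, decreasing $c$ gives the second inequality.

### Part (b)

For large $T$, the sets $\Omega$ and $X$ are disjoint. If $s\in\Omega\cap Z$, then $L_x(s)=0$ for every $x\in X$. If $s\in\Omega\setminus Z$, then $s/T$ is within $o(1)$ of $[\alpha,1-\beta]$ and at distance at least $\delta$ from $[l,r]$. Lemma 1 then gives $V(s/T)\le C-2c_2$ for some $c_2>0$. By (12) and (13), for large $T$,
$$|L_x(s)|\le e^{-c_2T}\qquad(x\in X,\ s\in\Omega).$$

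Given the weights on $\Omega$, put $v_s=\eta_{s,T}$ for $s\notin\Omega\cup X$, and
$$v_x=\eta_{x,T}-\sum_{s\in\Omega}(v_s-\eta_{s,T})L_x(s)\qquad(x\in X).$$
For every $f\in\mathcal P$,
$$\sum_{s=0}^T(v_s-\eta_{s,T})f(s)=\sum_{s\in\Omega}(v_s-\eta_{s,T})\Big\{f(s)-\sum_{x\in X}f(x)L_x(s)\Big\}=0 .$$

Each correction $v_x-\eta_{x,T}$ is at most $\{e^{cN}+O(\log T)\}e^{-c_2T}$ in absolute value, while $\eta_{x,T}\ge4/T$. With $c=c_2/3$, the relative corrections are at most $e^{-cN}$ for large $N$. In particular, all the weights are nonnegative. Normalising them gives (7), and hence (6), with $\gamma=1/\sum_s v_s$. ∎
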